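# Minimum Cost Back-Edge Feedback Selection with an Excluded Pattern: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost feedback selection for arbitrary pole placement in structured systems with dedicated inputs and outputs, a perfect matching in the state bipartite graph, and a back-edge feedback structure. Joshi, Moothedath and Chaporkar showed that this problem is NP-hard, yet solvable in polynomial time on hierarchical networks. In such networks, one three-element pattern is absent from the reachability order of the strongly connected components. We determine what happens when any fixed finite order $Q$ is excluded instead. If $Q$ has at most three elements or at most one comparable pair, an optimal solution can be found in polynomial time. If $Q$ has two or more comparable pairs and they are pairwise disjoint, the problem is NP-hard for costs given in binary, but it has a quasi-polynomial time approximation scheme. For every other $Q$, the problem is APX-hard.

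## I. Introduction

In a large network one often knows which variables interact, but not how strongly. Structural analysis uses only this pattern of interactions. A basic design task is to choose a cheapest set of connections from outputs to inputs with which the closed-loop poles can be placed arbitrarily.

This task is NP-hard [1], [2], so earlier work has looked for tractable cases. Moothedath, Chaporkar and Belur treat dedicated inputs and outputs with uniform costs in [3]. For non-uniform costs, and with a perfect matching in the state bipartite graph, they solve the case in which the strongly connected components (SCCs) form a directed path, called a line graph [2]. Joshi, Moothedath and Chaporkar [1] consider the *back-edge* structure, in which an output may be fed only to an input that influences it. They prove that the problem remains NP-hard, and they solve it on *hierarchical networks*, whose SCCs form an arborescence. The back-edge structure also appears in the design of resilient feedback [4].

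The two tractable topologies have a common description. Order the SCCs by reachability. A line graph has no two incomparable SCCs. A hierarchical network has no two incomparable SCCs with a common descendant. Each therefore excludes one small pattern. This suggests the question studied here: *which excluded patterns make back-edge feedback selection tractable?* Table I gives the answer.

**Table I.** Complexity for dedicated inputs and outputs under Assumptions 1 and 2 below.

| Excluded pattern | Example | Complexity |
|---|---|---|
| Two incomparable elements | Line graphs | P [2] |
| Two incomparable elements below a third | Hierarchical networks | P [1] |
| At most three elements, or at most one comparable pair | Bounded width; completely connected layers | P (this paper) |
| Two or more comparable pairs, all disjoint | Interval orders | NP-hard, with a QPTAS (this paper) |
| Any other pattern | Series-parallel orders | APX-hard (this paper) |

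A QPTAS is an algorithm that, for every fixed $\varepsilon>0$, finds a $(1+\varepsilon)$-optimal solution in quasi-polynomial time. In the setting of Table I, our contributions are as follows.

- We classify the problem for every excluded pattern (Theorem 1).
- We prove NP-hardness on interval orders, and APX-hardness for all patterns in the last row (Theorems 2 and 3). The reduction in [1] already settles some of these patterns, such as the four-element chain.
- We give an optimal polynomial time algorithm for each pattern with at most one comparable pair (Algorithm 1 and Theorem 4).
- We give a QPTAS for each pattern whose comparable pairs are disjoint (Algorithm 2 and Theorem 5).

Classification by one excluded substructure is familiar from graph colouring [5]. Algorithm 1 uses Frank's algorithm [6] for the problem of Lucchesi and Younger [7]. Algorithm 2 borrows two ideas: cutting along balls [8], and dynamic programming over a recursive partition that an optimal solution rarely crosses [9].

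Section II formulates the problem and Section III collects preliminaries. Section IV proves the hardness results. Sections V and VI give the two algorithms. Section VII treats three special cases and completes the classification. Section VIII concludes.

## II. Problem Formulation

Consider a system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states and zero patterns $(\bar A,\bar B,\bar C)$. The state digraph has an edge from $x_j$ to $x_i$ when $\bar A_{ij}\ne0$. Inputs and outputs are *dedicated*: each actuates or senses exactly one state.

Feeding output $j$ to input $i$ costs $P_{ij}$, which is $\infty$ or a nonnegative rational given in binary. The cost of a feedback pattern $\bar K$ is the total cost of its connections. As in [1], arbitrary pole placement means the absence of structurally fixed modes (SFMs).

**Assumption 1.** The state bipartite graph has a perfect matching. Equivalently, disjoint cycles of the state digraph span all states.

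**Assumption 2 (back-edge structure).** $P_{ij}$ is finite only if a directed path leads from input $i$ to output $j$ in the open-loop system.

**Problem 1.** Under Assumptions 1 and 2, find a minimum cost $\bar K$ such that $(\bar A,\bar B,\bar C,\bar K)$ has no SFMs.

Feasibility can be tested by selecting all connections of finite cost, so we assume it throughout.

Let $V$ be the set of SCCs of the state digraph. Write $a\le b$ if $a$ has a directed path to $b$. A *pattern* is a nonempty finite partial order $Q$. The system is *$Q$-free* if no subset of $V$, with the induced order, is isomorphic to $Q$. A *comparable pair* consists of two distinct comparable elements.

**Theorem 1.** *Fix a pattern $Q$ and restrict Problem 1 to $Q$-free systems.*

1. *If $Q$ has at most three elements or at most one comparable pair, the problem is solvable in polynomial time.*
2. *If $Q$ has at least two comparable pairs and they are pairwise disjoint, the problem is NP-hard and has a QPTAS.*
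3. *Otherwise the problem is APX-hard, even when all finite costs lie in $\{0,1,2\}$.*

In case 3 there is no QPTAS unless every problem in NP has a quasi-polynomial time algorithm.

## III. Notations, Preliminaries and Existing Results

**Proposition 1** [10, Theorem 4]. *A closed-loop structured system has no SFMs if and only if (a) every state lies in an SCC of the closed-loop digraph that contains a feedback edge, and (b) disjoint cycles of that digraph span all states.*

Assumption 1 guarantees (b), so we can work entirely on $V$, whose elements we call *nodes*. A connection of finite cost becomes a *link* $(y,u)$, directed from the sensed node $y$, its *tail*, to the actuated node $u$, its *head*. Assumption 2 gives $u\le y$. The link is a *loop* if $u=y$ and is *proper* otherwise. We keep a cheapest link for each pair. Let $E$ be the set of links and $c$ their cost function.

For $F\subseteq E$, the digraph $\mathcal D(F)$ consists of $F$ and the *forward arcs* $(a,b)$ for all $a<b$. We say that $F$ *covers* a node if that node lies on a cycle of $\mathcal D(F)$, where loops count as cycles. By Proposition 1, Problem 1 asks for a cheapest $F$ that covers $V$.

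Conversely, every order with links arises from a system: give each node one state, with a self-loop, an input and an output. Reversing the order and all links gives an equivalent *dual* instance.

We write $\mathbf 1,\mathbf 2,\mathbf 3$ for chains of these sizes, $+$ for disjoint union, and $kQ$ for $k$ disjoint copies of $Q$. The order $Q\oplus Q'$ places all of $Q$ below all of $Q'$. A *down-set* contains everything below any of its nodes, and an *up-set* is defined dually. A node is *extremal* in $W$ if it is minimal or maximal in $W$. We write $F[W]$ for the links of $F$ with both ends in $W$, and
$$\operatorname{int}(Z)=\{v: a<v<b\text{ for some }a,b\in Z\}.$$
A *cluster* of $F$ is an SCC of $\mathcal D(F)$ with at least two nodes.

**Lemma 1.** *Let $F\subseteq E$.*

*(i) Each proper link of $F$ lies within a cluster. A cluster $K$ contains $\operatorname{int}(K)$. Its minimal nodes are heads, and its maximal nodes are tails, of proper links of $F[K]$.*

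*(ii) Let $v$ be maximal in a down-set $Z$. If $F$ covers $v$, then $F$ has a link with head in $Z$ and tail outside $Z\setminus\{v\}$. The dual statement also holds.*

*Proof.* (i) A proper link forms a cycle with the opposite forward arc. A node between two nodes of $K$ is strongly connected to them. Within $K$, no forward arc enters a minimal node or leaves a maximal one.

(ii) If a cycle leaves $v$ by a link, that link qualifies. Otherwise the cycle leaves $Z$, and it can return only by a link. ∎

**Lemma 2.** *If $V$ is $t\mathbf 2$-free, every $W\subseteq V$ has a set $T(W)$ of at most $2(t-1)$ extremal nodes with the following property. Every non-minimal node of $W$ is strictly above a node of $T(W)$, and every non-maximal node of $W$ is strictly below one. Such a set can be found in polynomial time.*

*Proof.* Greedily find an inclusion-minimal set $a_1,\dots,a_r$ of minimal nodes of $W$ such that every non-minimal node of $W$ is above one of them. Each $a_i$ has a node $b_i>a_i$ in $W$ that is above no other $a_j$. Then $b_j\le b_i$ is impossible for $j\ne i$. The pairs $a_i<b_i$ thus induce $r\mathbf 2$, so $r<t$. Add the set obtained dually. ∎

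For a cluster $K$, the set $T(K)$ has at least two nodes, and $\operatorname{int}(T(K))$ is exactly the set of non-extremal nodes of $K$.

We use two polynomial time subroutines.

**(S1)** *Given $W$, find a cheapest subset of $E[W]$ that makes $W$ strongly connected together with its forward arcs.* Frank's algorithm [6] finds a minimum cost set of arcs whose reverses, when added, make a digraph strongly connected. Give the forward arc $(u,y)$ the cost of the link $(y,u)$, or a prohibitive cost if that link is absent.

**(S2)** *Given $R_1,R_2\subseteq W$, find a cheapest subset of $E[W]$ in which each node of $R_1$ is an end of a link and each node of $R_2$ is an end of a proper link.* This is a weighted edge cover problem [11]. Let $\lambda(v)$ be the cost of the cheapest admissible link at $v$. The optimum is $\sum_{v\in R_1\cup R_2}\lambda(v)$ minus the maximum weight of a matching on $R_1\cup R_2$, where a proper link $(y,u)$ has weight $\lambda(y)+\lambda(u)-c(y,u)$.

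**Remark 1.** Several links may cover a node that none of them covers alone. Let $a<v<b$ and $a<w<b$, with $v$ and $w$ incomparable. The links $(b,w)$ and $(w,a)$ cover $v$ only together. The set cover formulation in [1, Theorem 6], in the arXiv version, misses such solutions. Its "if" direction therefore fails for general back-edge structures. We use neither that formulation nor the logarithmic ratio derived from it.

## IV. Complexity of Feedback Selection with an Excluded Pattern

All reductions start from vertex cover in cubic graphs, which is APX-hard [12]. The vertices are $i=1,\dots,\nu$ and the edges are $j=1,\dots,\mu$. A double index $ij$ means that $i$ is an end of $j$. The minimum size $\tau$ of a vertex cover satisfies $\nu/2\le\tau\le\nu$.

**Theorem 2.** *Problem 1 is NP-hard on $(\mathbf 2+\mathbf 2)$-free systems.*

*Proof.* Represent nodes by real intervals, with one node below another when its interval lies strictly to the left. Such an order is $(\mathbf 2+\mathbf 2)$-free [13]. Take the distinct nodes
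$$a_i=\{-3i-1\},\quad s_{ij}=\{-3i\},\quad b_i=\{-3i+1\},\quad z_{ij}=[-3i+\tfrac12,\ j-\tfrac12],\quad x_j=\{j\}.$$
Put $\beta_i=10^i\nu$ and $\beta=\sum_i\beta_i$. There are free loops at $a_i$ and $b_i$. The other links of vertex $i$ are:

- $g_i=(b_i,a_i)$, of cost $6\beta_i+1$;
- $l_{ij}=(z_{ij},s_{ij})$, of cost $3\beta_i$;
- $r_{ij}=(x_j,z_{ij})$, of cost $\beta_i$.

We show that the optimum is $9\beta+\tau$. For the upper bound, take all loops. For each $i$ in a minimum vertex cover, add $g_i$ and the three links $r_{ij}$. For every other $i$, add the three links $l_{ij}$.

For the lower bound, let $F$ be optimal. Call $i$ *doubled* if $F$ contains both $l_{ij}$ and $r_{ij}$ for some $j$. Let $Z_i$ consist of all $a$-, $b$- and $s$-nodes of the vertices $i'>i$, together with those $z_{i'j}$, $i'>i$, for which $l_{i'j}\in F$. This is a down-set. If no vertex larger than $i$ is doubled, no link of $F$ enters $Z_i$. In that case Lemma 1(ii) gives two facts:

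- Applied to $s_{ij}$ in $Z_i\cup\{a_i,s_{ij}\}$, it shows that $F$ contains $g_i$ or $l_{ij}$.
- If $i$ is not doubled either, then applied to $z_{ij}$ in $Z_{i-1}\cup\{z_{ij}\}$, it shows that $F$ contains $l_{ij}$ or $r_{ij}$.

Thus, if such an $i$ is doubled, its selected links cost at least $10\beta_i$. If it is not doubled, they cost at least $9\beta_i$, and at least $9\beta_i+1$ when they include some $r_{ij}$.

Suppose that $i$ is the largest doubled vertex. Since $\beta_i=9\sum_{i'<i}\beta_{i'}+10\nu$, we get $c(F)\ge9\beta+10\nu$, contradicting the upper bound. Hence no vertex is doubled.

Finally, apply Lemma 1(ii) to $x_j$ in $Z_0\cup\{v:v\le x_j\}$. It shows that $F$ contains $r_{ij}$ for an end $i$ of $j$. The vertices with a selected $r$-link therefore form a vertex cover, and $c(F)\ge9\beta+\tau$. ∎

**Theorem 3.** *Suppose that $Q$ has at least four elements and has two comparable pairs with a common element. Then Problem 1 is APX-hard on $Q$-free systems, with finite costs in $\{0,1,2\}$.*

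*Proof.* We give two reductions and show that one of them, or its dual, is always $Q$-free.

*First reduction.* Take nodes $x_{ij}<w_i$, and place an antichain $z_0,\dots,z_\mu$ below all of them. The links are $(x_{ij},z_j)$ of cost 1, $(w_i,z_0)$ of cost 2, and free loops at $z_0$ and each $w_i$.

Apply the dual of Lemma 1(ii) to $x_{ij}$ in $\{x_{ij},w_i\}$. It shows that, for each $i$, a solution contains $(w_i,z_0)$ or all three unit links of $i$. So $i$ contributes at least 2, and at least 3 if it uses a unit link. Each $z_j$ with $j\ge1$ needs a unit link. A solution $F$ thus yields a vertex cover of size at most $c(F)-2\nu$.

Conversely, take the loops, the unit links of the vertices in a cover, and $(w_i,z_0)$ for the other vertices. The optimum is therefore $2\nu+\tau\le5\tau$, which proves APX-hardness.

*Second reduction.* Take the order generated by
$$p_j<x_j<x'_j,\qquad p_j<r,\qquad p_{ij}<x'_j,\qquad p_{ij}<w_i,\qquad s_i<w_i,\qquad s_i<r.$$
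Every node other than the $x_j$ has a free loop. The links $(r,p_j)$ and $(x'_j,p_{ij})$ are free, and $(w_i,s_i)$ costs 1. Selecting $(w_i,s_i)$ for an end $i$ of $j$ completes the cycle
$$x_j,\ x'_j,\ p_{ij},\ w_i,\ s_i,\ r,\ p_j,\ x_j.$$
Such a link is also necessary. To see this, apply the dual of Lemma 1(ii) to $x_j$ in the up-set formed by $x_j$, $x'_j$, and the nodes $p_{ij},w_i$ for the two ends of $j$. This instance is therefore exactly vertex cover.

*Excluded patterns.* By passing to a suborder, assume that $Q$ has four elements. If $Q$ occurs in the first reduction, then, according to its number of $z$-nodes, it is one of the following:

- none: $3\mathbf 1\oplus\mathbf 1$ or $(2\mathbf 1\oplus\mathbf 1)+\mathbf 1$;
- one: $\mathbf 1\oplus3\mathbf 1$, $\mathbf 1\oplus(\mathbf 2+\mathbf 1)$ or $\mathbf 1\oplus2\mathbf 1\oplus\mathbf 1$;
- two: $2\mathbf 1\oplus2\mathbf 1$ or $2\mathbf 1\oplus\mathbf 2$;
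- three: $3\mathbf 1\oplus\mathbf 1$.

The first reduction or its dual suffices unless both $Q$ and its dual are listed. This leaves
$$\mathbf 1\oplus3\mathbf 1,\qquad \mathbf 1\oplus2\mathbf 1\oplus\mathbf 1,\qquad 2\mathbf 1\oplus2\mathbf 1,\qquad 3\mathbf 1\oplus\mathbf 1.$$
In the second reduction, only the nodes $p_j$ have three nodes strictly above them, and those three induce $\mathbf 2+\mathbf 1$. Also, any two nodes have at most one common strict upper bound. So the first three patterns do not occur there, and the fourth does not occur in the dual. ∎

## V. Optimal Algorithm for Patterns with at Most One Comparable Pair

In this section $V$ is $(\mathbf 2+k\mathbf 1)$-free, where $k\ge1$. We use the following consequence and its dual.

**(∗)** *A node strictly above one node of an antichain $L$ is above all but at most $k-1$ nodes of $L$.*

Indeed, if $v>a\in L$, then the nodes of $L$ not below $v$ are incomparable to both $a$ and $v$.

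Scale the costs to integers and replace the cost $c$ of the $i$th link by $2^{|E|+1}c+2^i$. All costs are now positive, and distinct link sets have distinct costs. An optimal solution for the new costs is optimal for the old ones.

The algorithm removes one cluster at a time. We first show that a cluster has a short description, apart from some extremal nodes.

**Lemma 3.** *Every cluster $K$ of a link set $F$ has a subset $Z$, with $2\le|Z|\le6k^2$, such that $K'=Z\cup\operatorname{int}(Z)$ contains all non-extremal nodes of $K$ and is made strongly connected by $F[K']$.*

*Proof.* Since $V$ is $(k+1)\mathbf 2$-free, $|T(K)|\le2k$. Join the nodes of $T(K)$ cyclically by paths in $\mathcal D(F)$ with the fewest arcs. These paths stay in $K$.

On one such path, let $a_1,\dots,a_r$ be the minimal nodes of $K$ in order, excluding the last node of the path. The successor of $a_r$ is above $a_r$. If $r>k$, then by (∗) it is above one of $a_1,\dots,a_k$, which gives a shortcut. Hence $r\le k$. Dually, the path has at most $k$ maximal nodes after its first node.

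Let $Z$ be the set of extremal nodes of $K$ on these paths. Then $T(K)\subseteq Z$ and $|Z|\le2k+4k^2$. The paths form a closed walk in $K'$ through all of $Z$, and every other node of $K'$ lies between two nodes of $Z$. ∎

For an antichain $M$, let $M^\uparrow$ be the set of nodes strictly above some node of $M$. The maximal nodes of $V\setminus M^\uparrow$ form a maximal antichain $L\supseteq M$ with $L^\uparrow=M^\uparrow$. By (∗), every maximal antichain arises in this way with $|M|\le k$. So all maximal antichains can be listed in time $n^{O(k)}$.

For a maximal antichain $L$, put $W_L=L\cup L^\uparrow$. If $L'^\uparrow\subseteq L^\uparrow$, then $W_{L'}\subseteq W_L$. Otherwise a node of $L'$ would lie strictly below some $a\in L$, giving $a\in L^\uparrow$.

A *hub* at $L$ is a set $H$ of $k$ or $k+1$ proper links with heads in $L$, having at least $k$ distinct heads and all ends in one cluster of $H$. A *subproblem* is a triple $(L,S,H)$, where $S\subseteq L$ and $H$ is empty or a hub at $L$. Its solutions are the sets $F$ with $H\subseteq F\subseteq E[W_L]$ that cover $S\cup L^\uparrow$. Let $\operatorname{opt}(L,S,H)$ be their minimum cost, or $\infty$ if there is none. Problem 1 is the subproblem with $L=S=\min V$ and $H=\emptyset$.

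There are exponentially many choices of $S$. We will show that it suffices to consider those close to $\emptyset$, to $L$, or to a *threshold set*
$$\Theta(L,S_0,H,\theta)=\{\operatorname{head}(e): H\cup\{e\}\text{ is a hub at }L,\ \operatorname{opt}(L,S_0,H\cup\{e\})\le\theta\}.$$
Here $S_0\subseteq L$ has at most $2k$ nodes, $H$ is a hub with $k$ links, and $\theta$ is real. As $\theta$ varies, at most $n+1$ sets occur. Call $(L,S,\emptyset)$ *regular* if $S$ differs in at most $3k^2$ nodes from $\emptyset$, from $L$, or from a threshold set at $L$.

For a subproblem $(L,S,H)$, put $R=S\cup L^\uparrow$. Its *candidates* are the following sets, whenever they exist.

- If $H=\emptyset$, the set of loops at all nodes of $R$.
- The sets $H\cup F_1\cup F_2\cup F_3$ obtained as follows.
  - $F_1$ is the optimal solution of a regular $(L',S',\emptyset)$ with $L'^\uparrow\subsetneq L^\uparrow$.
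  - $F_2$ is the output of (S1) on $K'=Z\cup\operatorname{int}(Z)$, where $Z\subseteq W_L$ and $2\le|Z|\le6k^2$.
  - $F_3$ is the output of (S2) on $W_L$, with $R_1=R\setminus(K'\cup S'\cup L'^\uparrow)$ and $R_2=\emptyset$.

Both subroutines treat the links of $H$ as free. Every candidate is a solution of the subproblem.

> **Algorithm 1.** Process the maximal antichains $L$ in nondecreasing order of $|L^\uparrow|$. For each $L$:
> 1. Solve every $(L,S_0,H)$ with $|S_0|\le2k$ and $H$ a hub, by taking its cheapest candidate.
> 2. List the threshold sets at $L$.
> 3. Solve every regular $(L,S,\emptyset)$ by taking its cheapest candidate.
>
> Return the solution of $(\min V,\min V,\emptyset)$.

**Lemma 4.** *Every feasible subproblem has a candidate that is optimal.*

*Proof.* Let $F$ be the optimal solution of $(L,S,H)$. If $F$ has no cluster, then $H=\emptyset$ and $F$ consists of the loops on $R$.

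Otherwise, choose a cluster $K$ that contains the links of $H$ and is not reachable from another cluster. For $H=\emptyset$ this is clearly possible. For $H\ne\emptyset$, note that every cluster meets $L^\uparrow$, so by (∗) it is reachable from a head of $H$. The cluster containing $H$ then qualifies.

Let $Y$ be the smallest up-set containing all other clusters, and put $G=F[Y]$ and $M=\min Y$. Then $Y\cap K=\emptyset$, the set $G$ covers $Y$, and $F\setminus G$ covers $R\setminus Y$. Each $z\in M$ is the head of a proper link $e_z\in G$.

Let $L'\supseteq M$ be the maximal antichain with $L'^\uparrow=M^\uparrow$. Since $K$ meets $L^\uparrow$, we have $L'^\uparrow\subsetneq L^\uparrow$. Put $U=L'\cap K$.

*Claim. There is a set $X$ with $M\subseteq X\subseteq L'\setminus U$ that differs in at most $2k^2$ nodes from $\emptyset$, from $L'$, or from a threshold set at $L'$.*

If $|M|<2k^2$, take $X=M$. If $U=\emptyset$, take $X=L'$. Assume that neither holds.

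Draw an arc from $z\in M$ to $z'\in M$ when the tail of $e_z$ is not above $z'$. By (∗), out-degrees are at most $k-1$. The underlying graph is therefore $(2k-1)$-colourable and has an independent set of size $k$. In the corresponding $k$ links, every tail is above every head. They form a hub $H'\subseteq G$ at $L'$. Let $y$ be one of their tails.

A node of $U$ is maximal in $K$, because all nodes strictly above it lie in $Y$. It is thus the tail of a proper link with some head $u\in K$. Let $N$ be the set of nodes of $L'$ that are not strictly between $u$ and $y$. By (∗), $|N|\le2k-2$. Put
$$\Theta=\Theta(L',\,M\cap N,\,H',\,c(G)).$$

Let $z\in M\setminus N$. Then $z<y$, and by (∗) the tail of $e_z$ is above a head of $H'$. So $H'\cup\{e_z\}$ is a hub, and $G$ witnesses that $z\in\Theta$.

Suppose next that some $z\in U$ belongs to $\Theta$, witnessed by a link $e$ and a solution $G'$ with $c(G')\le c(G)$. Put $\widetilde F=(F\setminus G)\cup G'$. This set contains $H$, lies in $E[W_L]$, and covers $R\setminus Y$, $L'^\uparrow$ and $M\cap N$. Each remaining node $s\in M\setminus N$ lies on the closed walk
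$$s\to y\leadsto z\leadsto u\to s,$$
whose middle parts use $H'\cup\{e\}$ and $F[K]$. So $\widetilde F$ is a solution with $c(\widetilde F)\le c(F)$, and hence $\widetilde F=F$. But $e$ goes from $Y$ to $K$, so $e\notin F$ by Lemma 1(i), a contradiction. Thus $X=\Theta\cup(M\cap N)$ proves the claim.

Put $S'=X\cap R$. We have $X\setminus R\subseteq L\cap L'$. A node of $K\cap L^\uparrow$ is strictly above no node of $L'$, so (∗) gives $|L\cap L'|<k$. Hence $(L',S',\emptyset)$ is regular. Its required set $R'=S'\cup L'^\uparrow$ satisfies
$$R\cap Y\subseteq R'\subseteq R\setminus K.$$

Take $Z$ and $K'$ from Lemma 3, and split $F$ into three disjoint parts.

- The first is $G$ together with the loops on $R'\setminus Y$. It solves $(L',S',\emptyset)$ and is disjoint from $H$.
- The second is $F[K']$, which is feasible for (S1).
- The remainder is feasible for (S2). Indeed, each node of $R\setminus(K'\cup R')$ is extremal in $K$ or has a loop in $F$, and in either case it is an end of a link outside the first two parts.

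The resulting candidate costs at most $c(F)$. ∎

**Theorem 4.** *On $(\mathbf 2+k\mathbf 1)$-free systems, Algorithm 1 solves Problem 1 optimally in time $n^{O(k^2)}$ times a polynomial in the input length.*

*Proof.* Candidates at $L$ use only regular subproblems processed earlier. Induction with Lemma 4 shows that all computed optima and threshold sets are correct. There are $n^{O(k^2)}$ subproblems, each with $n^{O(k^2)}$ candidates. ∎

## VI. Approximation Algorithm for Patterns with Disjoint Comparable Pairs

In this section $V$ is $t\mathbf 2$-free, with $t\ge2$, and $0<\varepsilon\le1$.

We first round the costs. Try every value of the largest link cost $\gamma$ in an optimal solution, and delete costlier links. The case $\gamma=0$ is trivial. Otherwise replace $c(e)$ by $\lfloor c(e)|E|/(\varepsilon\gamma)\rfloor+1$. This loses a factor of at most $1+\varepsilon$. We may thus assume positive integer costs with sum at most $2n^4/\varepsilon$. Put
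$$q=\lceil16t/\varepsilon\rceil,\qquad h=\lceil4t\ln(2n^4/\varepsilon)\rceil+1.$$

Let $d$ be the distance in $\mathcal D(E)$, where links have length $c$ and forward arcs have length zero. An *out-ball* $\{v:d(a,v)\le\rho\}$ is an up-set, and an *in-ball* $\{v:d(v,a)\le\rho\}$ is a down-set. There are at most $2n^2$ balls.

A *task* is a triple $(W,R,\Pi)$ of the following form.

- $W$ is an intersection of at most $2h$ balls or complements of balls.
- $R$ is obtained from $W$ by deleting at most $2qh$ nodes and at most $qh$ sets $\operatorname{int}(T)$ with $|T|\le2t$.
- $\Pi$ consists of at most $4tqh$ ordered pairs of distinct nodes of $W$.

There are $n^{O(tqh)}$ tasks. A set $F\subseteq E$ *solves* a task if it covers $R$ and $\mathcal D(F)$ has a path from $a$ to $b$ for every $(a,b)\in\Pi$. It may use links outside $W$.

> **Algorithm 2.** For each task, store the cheapest set tried for it that solves it.
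> 1. For each task $(W,R,\Pi)$, try the loops on $R$. Also, for each proper link $e=(y,u)\in E[W]$, try the union of:
>    - the link $e$;
>    - the links on shortest paths from $u$ to $a$ and from $a$ to $y$, for all $a\in T(W)$;
>    - the output of (S2) on $W$, with $e$ free. Here $R_1$ consists of the nodes of $R$ that are extremal in $W$. For each $(a,b)\in\Pi$, the set $R_2$ contains $a$ if $a$ is maximal in $W$, and $b$ if $b$ is minimal in $W$.
> 2. Repeat $h$ times: for each task, try every union of at most four stored sets and at most $q$ further links.
> 3. Return the set stored for $(V,V,\emptyset)$.

The analysis needs balanced cuts, which come from the next lemma. For links $e$ and $f$, write $e\to f$ if $\operatorname{head}(e)\le\operatorname{tail}(f)$.

**Lemma 5.** *Every nonempty set $G$ of proper links contains a link $e$ such that both $\{f\in G:e\to f\}$ and $\{f\in G:f\to e\}$ cost at least $c(G)/(4t)$.*

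*Proof.* No $t$ links are pairwise unrelated under $\to$, since their ends would induce $t\mathbf 2$.

Let $G_1$ consist of the links for which the first bound fails. In any nonempty subset of $G_1$, the cost-weighted averages of the in-neighbourhood cost and the out-neighbourhood cost are equal. So the subset has a link whose two neighbourhoods there, which include the link itself, together cost less than $c(G)/(2t)$.

Starting from $G_1$, repeatedly choose such a link and remove its neighbourhoods. The chosen links are pairwise unrelated, so there are fewer than $t$ rounds. Hence $c(G_1)<c(G)/2$. Dually, the links that fail the second bound cost less than $c(G)/2$. Some link therefore fails neither. ∎

**Theorem 5.** *On $t\mathbf 2$-free systems, a $(1+\varepsilon)$-optimal solution to Problem 1 can be found deterministically in time $n^{O(t^3\varepsilon^{-1}\log(n/\varepsilon))}$ times a polynomial in the input length.*

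*Proof.* Algorithm 2 tries $n^{O(tqh)}$ sets, and each is checked in polynomial time. It suffices to prove the ratio $1+\varepsilon$ for the rounded costs and then rescale $\varepsilon$. Fix an optimal solution $F^*$. Let $m(W)$ be the cost of the proper links of $F^*[W]$.

*Step 1: a recursive partition.* Start with $W=V$. If $m(W)=0$, then $W$ is a leaf. Otherwise apply Lemma 5 to the proper links of $F^*[W]$, obtaining $e=(y,u)$. Put $\Delta=2m(W)/q$. For $\rho\in[0,\Delta]$, let
$$O=\{v:d(u,v)\le\rho\},\qquad I=\{v:d(v,y)\le\rho\}.$$
These balls divide $W$ into at most four nonempty *children*. A link of $F^*[W]$ is *cut at $W$* if its ends lie in different children.

Choose $\rho$ uniformly. By the triangle inequality, each ball separates the ends of a link $f$ with probability at most $c(f)/\Delta$. So we can fix $\rho$ such that at most $q$ links are cut.

The ball $O$ contains the tail of every $f$ with $e\to f$, and $I$ contains the head of every $f$ with $f\to e$. Thus every child $W'$ other than $W_0=W\cap O\cap I$ satisfies
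$$m(W')\le\Big(1-\frac1{4t}\Big)m(W).$$
If $m(W_0)>m(W)/2$, declare $W_0$ a *heavy leaf*. Recurse on all other children. The resulting tree has depth at most $h$. A heavy leaf $W_0$ contains $e$, and
$$d(u,v)+d(v,y)\le2\Delta\le\frac{\varepsilon\,m(W_0)}{2t}\qquad\text{for all }v\in W_0.\tag{1}$$

*Step 2: a task for each part.* Let $J(W)$ be the set of links cut at proper ancestors of $W$. Then $|J(W)|\le qh$. We need the following fact.

**(†)** *A walk in $\mathcal D(F^*)$ that starts and ends in $W$, and visits a node outside $W$, uses a link of $J(W)$.*

To prove it, take the lowest ancestor containing the whole walk. The walk starts and ends in one child and visits another. So it crosses the boundary of one of the two balls in both directions. No forward arc leaves $O$ or enters $I$, so one of these crossings is a cut link.

For each cluster $K$ of $F^*$, fix at most $2t$ simple paths in $\mathcal D(F^*)$ that join the nodes of $T(K)$ cyclically. Call them its *guide paths*. Say that $K$ is *broken at $W$* if it contains a link of $J(W)$. By (†), a cluster that meets $W$ and is not broken at $W$ lies within $W$.

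Obtain $R(W)$ from $W$ by deleting the ends of the links in $J(W)$, and deleting $\operatorname{int}(T(K))$ for every $K$ broken at $W$. For the guide paths of these clusters, consider their maximal subpaths inside $W$ that have at least one arc. Let $\Pi(W)$ consist of the pairs of first and last nodes of these subpaths.

If $K$ contains $j\ge1$ links of $J(W)$, then by (†) each of its guide paths contributes at most $j+1\le2j$ pairs. Hence $|\Pi(W)|\le4tqh$, and $(W,R(W),\Pi(W))$ is a task.

We show by induction on the height $i$ of $W$ that, after $i$ repetitions in line 2, this task has a stored solution of cost at most $(1+\varepsilon)c(F^*[W])$.

*Step 3: leaves.* Suppose that $v\in R(W)$ is not an end of a link of $F^*[W]$. Links of $F^*$ with exactly one end in $W$ belong to $J(W)$, so $v$ is not an end of any link of $F^*$. By Lemma 1(i), $v$ is a non-extremal node of a cluster. That cluster is not broken at $W$, because $v\in R(W)$, so it lies within $W$. In particular, $m(W)>0$ and $v$ is not extremal in $W$.

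If $m(W)=0$, it follows that $F^*[W]$ contains the loops on $R(W)$. The pairs in $\Pi(W)$ are joined by forward arcs, so these loops solve the task.

Let $W$ be a heavy leaf, with its link $e$ from Step 1. By the observation above, $F^*[W]$ meets the requirement on $R_1$ in line 1. It also meets the requirement on $R_2$, since a path inside $W$ can leave a maximal node, or enter a minimal node, only by a proper link. By (1), the set tried for $e$ costs at most $c(F^*[W])+\varepsilon m(W)$.

This set makes the nodes of $T(W)$ mutually reachable. It therefore covers all non-extremal nodes of $W$, and (S2) covers the rest of $R(W)$. Now let $(a,b)\in\Pi(W)$. Either $a$ is non-maximal in $W$, or a selected link leads from $a$ to a non-maximal node of $W$. So $a$ reaches $T(W)$. Dually, $T(W)$ reaches $b$. The task is solved.

*Step 4: internal parts.* Take the stored solutions of the children of $W$ and add the links cut at $W$. By induction, this union costs at most $(1+\varepsilon)c(F^*[W])$.

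Consider a guide path of a cluster broken at the children. Each of its maximal subpaths in $W$ splits into maximal subpaths in the children, joined by forward arcs or by links cut at $W$. The union therefore connects the first node of the subpath to its last. In particular, it connects all pairs of $\Pi(W)$.

A node of $R(W)$ that is required in no child is of one of two kinds. It may be an end of a link cut at $W$, in which case it is covered. Otherwise it lies in $\operatorname{int}(T(K))$ for a cluster $K$ broken at the children but not at $W$. Such a cluster lies within $W$, so the union connects the ends of all its guide paths. The nodes of $T(K)$ are then mutually reachable, and the node is covered.

This completes the induction. The task at the root is $(V,V,\emptyset)$, which proves the theorem. ∎

## VII. Special Cases and Proof of the Classification

Three patterns with three elements have more than one comparable pair. We treat them now.

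*A. Two layers.* If $V$ is $\mathbf 3$-free, every node is extremal. By Lemma 1, a node is then covered exactly when it is an end of a selected link. So (S2) solves Problem 1.

*B. Hierarchical networks and their duals.* If $V$ is $(2\mathbf 1\oplus\mathbf 1)$-free, the nodes below any given node form a chain. Thus $V$ is the order of a rooted forest.

Let $F$ cover $v$. The dual of Lemma 1(ii), applied to $\{w:w\ge v\}$, gives a link $(y,u)\in F$ with $y\ge v$ and $u\not>v$. Both $u$ and $v$ are at most $y$, so they are comparable, and $u\le v\le y$. Hence the effect in Remark 1 does not occur. The problem is to cover a rooted forest by weighted directed paths, and the dynamic program of [1, Algorithm 6] solves it in polynomial time on each tree. The pattern $\mathbf 1\oplus2\mathbf 1$ follows by duality.

*Proof of Theorem 1.* A pattern with at most one comparable pair is an induced suborder of $\mathbf 2+k\mathbf 1$ for $k=|Q|$. Theorem 4 and the special cases above therefore give case 1.

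In case 2, $Q$ contains $\mathbf 2+\mathbf 2$, so Theorem 2 gives NP-hardness. Also, $Q$ is an induced suborder of $t\mathbf 2$ for $t=|Q|$, so Theorem 5 gives a QPTAS.

Every remaining pattern has at least four elements and two comparable pairs with a common element. Theorem 3 gives case 3. ∎

## VIII. Conclusion

We classified minimum cost back-edge feedback selection for every single excluded pattern, assuming dedicated inputs and outputs and a perfect matching in the state bipartite graph. Unless P = NP, the polynomial cases are exactly the patterns with at most three elements or at most one comparable pair. Among the other patterns, those with pairwise disjoint comparable pairs admit a QPTAS, and the rest are APX-hard.

Two questions about the middle class remain open. We do not know whether its approximation scheme can be made polynomial. Also, the reduction in Theorem 2 uses exponentially large costs, so it does not settle the exact complexity of this class for polynomially bounded costs.
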